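# Optimal update bounds for fixed margin perceptrons in the presence of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed margin perceptron (FMP) of Leite and Fonseca Neto reaches a prescribed margin $\gamma_f$ within $(R^2-\gamma_f^2)/(\gamma-\gamma_f)^2$ updates, provided that the data have radius $R$ and are separable with margin $\gamma>\gamma_f$. We remove the separability hypothesis and lower the bound at the same time. Let $K=(R^2-\gamma_f^2)/(\gamma^2-\gamma_f^2)$ and $\gamma_f\le R/2$. If $k$ of the presented examples are arbitrary outliers, FMP with its shrinkage halved makes $O(K+k\sqrt K)$ updates, without knowing $\gamma$, $R$ or $k$. No deterministic algorithm achieves a better order. For $\gamma_f=(1-\alpha)\gamma$, the cost of an outlier thus grows as $\alpha^{-1/2}$, whereas hinge loss bounds give $\alpha^{-1}$. As $\alpha$ and $\gamma/R$ tend to zero, we also determine the optimal leading constant, except when $k$ is of order $\sqrt K$, where we determine it within a factor of two.

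*Keywords:* Perceptron algorithm; Fixed margin; Outliers; Mistake bounds

## 1. Introduction

A basic question about large margin classifiers is how many corrections an on-line method needs in order to construct one. Leite and Fonseca Neto [10] studied this question for a geometric margin $\gamma_f$ stipulated by the user. Their convergence theorem states that, on data separable with margin $\gamma>\gamma_f$, the number of updates of FMP satisfies

$$t\le \frac{R^2-\gamma_f^2}{(\gamma-\gamma_f)^2}. \tag{1}$$

For $\gamma_f=(1-\alpha)\gamma$, this is $O(R^2/(\alpha\gamma)^2)$, as for Gentile's ALMA [4].

The separable case has since been studied at length (e.g. [3,6,12,13]). Panagiotakopoulos and Tsampouka [12,13] obtained $R^2/(\alpha\gamma^2)$ updates up to a logarithmic factor. Gärtner and Jaggi [3] obtained this order without the logarithm for Gilbert's algorithm, which selects the worst example at each step. We therefore do not claim this order as new for separable data.

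For non-separable sequences, the best bounds we know on the number of margin errors are of the type proved by Kivinen, Smola and Williamson [7,8]:

$$O\left(\frac{R^2}{(\gamma-\gamma_f)^2}+\sum_j\frac{\xi_j}{\gamma-\gamma_f}\right), \tag{2}$$

where $\xi_j$ is the hinge loss at margin $\gamma$ of a unit comparison vector. In (2), one outlier can cost $R/(\alpha\gamma)$ updates. This is the classical cost $R/\gamma$ for the perceptron [11], multiplied by $1/\alpha$.

In this paper we show that the true cost is $R/(\sqrt\alpha\,\gamma)$, and that one simple rule attains it together with the optimal separable term. The rule, called the half-shrinkage fixed margin perceptron (HFMP), differs from FMP in a single constant. A second rule, the geodesic fixed margin perceptron (GFMP), uses the value of $\gamma$. In the long run it attains the optimal cost per outlier to within one update.

Section 2 fixes the notation. HFMP and the main theorem are in Section 3, GFMP is in Section 4, and their dual forms are in Section 5. Section 6 proves the lower bounds and compares the results, and Section 7 concludes.

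## 2. Preliminaries

The feature space $\mathcal F$ is a real Hilbert space, and hyperplanes pass through its origin. We multiply each feature vector by its label, so that an *example* is a vector $x\in\mathcal F$ with $\|x\|\le R$.

An on-line algorithm chooses a normal vector $w$ before seeing each example. Given a *fixed margin* $\gamma_f>0$, the example is a *margin error* if $\langle w,x\rangle<\gamma_f\|w\|$ or $w=0$. Each margin error is counted as an update.

Let $u$ be a unit vector and let $\gamma_f<\gamma\le R$. The *hinge loss* of $x$ is $\xi(x)=\max\{0,\gamma-\langle u,x\rangle\}$. We call $x$ an *outlier* if $\xi(x)>0$, and *regular* otherwise. Outliers in a sequence are counted with repetition. We write

$$\Delta=\gamma-\gamma_f=\alpha\gamma,\qquad \Gamma=\sqrt{\gamma^2-\gamma_f^2},\qquad s=\sqrt{R^2-\gamma_f^2},\qquad G=R+\gamma_f,$$

$$K=s^2/\Gamma^2,\qquad \Lambda=G/\Gamma .$$

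Notice that $K,\Lambda\ge1$ and $\Lambda^2=K(R+\gamma_f)/(R-\gamma_f)$. Hence $\Lambda\le\sqrt{3K}$ if $\gamma_f\le R/2$, and $\Lambda/\sqrt K\to1$ as $\gamma/R\to0$.

Finally, take $\mathcal F$ of infinite dimension, and consider all sequences that have at most $k$ outliers for some unit vector $u$. We denote by $M(k)$ the smallest worst-case number of margin errors of a deterministic algorithm on these sequences. The algorithm may know $R,\gamma,\gamma_f$ and $k$, and its time and memory are unrestricted.

## 3. Half-shrinkage fixed margin perceptron (HFMP)

Since we start from $w^0=0$, the learning rate only rescales the iterates, and we set it to one. FMP then shortens $w$ by $\gamma_f$ before adding the example. The fixed margin rule analysed in [12] does not shorten it at all. HFMP takes the midpoint $\mu=\gamma_f/2$:

$$w\leftarrow\lambda w+x,\qquad 
\lambda=\begin{cases}1-\mu/\|w\|&\text{if }\|w\|>\mu,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

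**Algorithm 1.** Primal HFMP.

```
1: Input: γ_f
2: w ← 0
3: for each presented example x do
4:    if x is a margin error then update w by (3)
5: end for
```

Variable shrinkage in perceptrons was studied in [13]. When $\|w^t\|\approx\mu t$, rule (3) resembles the steps of size $2/t$ used in strongly convex minimization [9]. Our analysis compares $w^t$ with a multiple of $u$ that grows at this same rate. An outlier is then charged to the distance between the two vectors, rather than to the squared distance. We first bound the growth of the norm.

**Lemma 3.1.** *There is an increasing sequence $d_0=0,d_1,\dots$ such that, after $t$ updates on arbitrary examples, $\|w^t\|\le\mu(t+1)+d_t$. For every $\tau>0$, it satisfies*

$$d_t\le s\sqrt t,\qquad d_t\le s\sqrt\tau+\frac{s^2t}{2\mu\tau}.$$

**Proof.** Put $\bar n=\max\{0,\|w^{t-1}\|-\mu\}$. Since the update follows a margin error,

$$\|w^t\|^2\le\bar n^2+2\gamma_f\bar n+R^2=(\bar n+2\mu)^2+s^2.$$

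Define positive numbers by $N_0=\mu$ and $N_t^2=(N_{t-1}+\mu)^2+s^2$. By induction, $\bar n\le N_{t-1}-\mu$ and $\|w^t\|\le N_t$. The numbers $d_t=N_t-\mu(t+1)$ are increasing and satisfy

$$(d_t-d_{t-1})\bigl(d_t+d_{t-1}+2\mu(t+1)\bigr)=s^2.$$

Thus $d_t^2-d_{t-1}^2\le s^2$, which gives the first bound. For the second, use the first up to the index $\min\{t,\lfloor\tau\rfloor\}$. Each later increment is at most $s^2/(2\mu\tau)$. □

**Lemma 3.2.** *Let $w'$ be obtained from $w$ by (3) after a margin error $x$. Let $\ell\ge\max\{\|w\|,\mu\}$ and $\ell'=\ell+\mu$, and put $\rho=\|w-\ell u\|$ and $\rho'=\|w'-\ell'u\|$. Then*

$$\rho'\le\rho+G, \tag{4}$$

$$\rho'^2\le\rho^2+s^2-2\ell'\bigl(\Delta-\xi(x)\bigr). \tag{5}$$

*If $w=0$, both inequalities also hold with $\rho$ replaced by $\ell-\mu$.*

**Proof.** The vectors $w'-\ell'u$ and $w-\ell u$ differ by $x-(1-\lambda)w-\mu u$, whose norm is at most $R+2\mu=G$. This gives (4). If $w=0$, we have directly $\rho'\le R+\ell'=(\ell-\mu)+G$.

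Now write $w=n\hat w$ with $n\geq 0$ and $\|\hat w\|=1$. Put $c=\langle\hat w,u\rangle$ and $\bar n=\max\{0,n-\mu\}$. Then

$$\rho^2=(\ell-n)^2+2n\ell(1-c).$$

Using $w'=\bar n\hat w+x$ and $\bar n\langle\hat w,x\rangle\le\gamma_f\bar n$, we get

$$\begin{aligned}
\rho'^2&\le(\ell'-\bar n)^2+2\bar n\ell'(1-c)+2\gamma_f\bar n-2\ell'\langle u,x\rangle+R^2\\
&=(\ell'-\bar n-\gamma_f)^2+2\bar n\ell'(1-c)+s^2-2\ell'\bigl(\langle u,x\rangle-\gamma_f\bigr).
\end{aligned}$$

We compare the terms in turn. First, $\ell'-\bar n-\gamma_f=\ell-\max\{n,\mu\}$ lies in $[0,\ell-n]$. Second, $\bar n\ell'\le n\ell$, because $(n-\mu)(\ell+\mu)=n\ell-\mu(\ell+\mu-n)$. Third, $\langle u,x\rangle-\gamma_f\ge\Delta-\xi(x)$. This proves (5). If $w=0$, the first two terms add up to $(\ell-\mu)^2$. □

We can now state the main result. The algorithm depends only on $\gamma_f$, so $u$ and $\gamma$ may be chosen after the run.

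**Theorem 3.3 (HFMP Convergence Theorem).** *Suppose that HFMP, on an arbitrary sequence, makes $t$ updates on the examples $x_1,\dots,x_t$. Let $u$ be any unit vector, let $\gamma_f<\gamma\le R$, and let $k$ be the number of outliers among these examples. Then*

$$t\le16K+5\sum_{j=1}^t\min\left\{\frac{\xi(x_j)}{\gamma-\gamma_f},\ \Lambda\right\}\le 16K+5k\Lambda. \tag{6}$$

*Moreover, with an absolute implied constant,*

$$t\le\bigl(1+O(\alpha^{1/6})\bigr)(4K+2k\Lambda). \tag{7}$$

*If $k=0$, then also*

$$t\le\frac{R^2-\gamma_f^2}{(\gamma-\gamma_f)(\gamma-\frac34\gamma_f)}. \tag{8}$$

**Proof.** Assume $t\ge1$ and fix a number $b\ge d_t$. Put $\ell_j=b+\mu(j+1)$, $\rho_0=b$, and $\rho_j=\|w^j-\ell_ju\|$ for $j\ge1$. By Lemma 3.1, Lemma 3.2 applies to each of the $t$ updates.

Choose any set $O$ of $q$ indices, and let $I$ be its complement in $\{1,\dots,t\}$. Define

$$C=t-q,\qquad H=\sum_{j\in I}\frac{\xi(x_j)}{\Delta},\qquad Z_j=\Bigl(\rho_j^2+2\Delta\sum_{i\in I,\ i\le j}\ell_i\Bigr)^{1/2}.$$

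For $j\in O$, inequality (4) gives $Z_j\le Z_{j-1}+G$. For $j\in I$, inequality (5) gives $Z_j^2\le Z_{j-1}^2+s^2+2\ell_t\xi(x_j)$. Since $(\sqrt X+Y)^2+a\le(\sqrt{X+a}+Y)^2$ for $X,Y,a\ge0$, induction yields

$$Z_t\le\sqrt{b^2+s^2t+2\Delta H\ell_t}+qG. \tag{9}$$

On the other hand, the $i$th smallest element of $I$ is at least $i$, so

$$Z_t^2\ge2\Delta bC+\mu\Delta C(C+3). \tag{10}$$

*Proof of (8).* Take $O=\emptyset$ and $b=s\sqrt t$. Since $H=0$, (9) and (10) give

$$\Delta s\sqrt t+\gamma_f\Delta t/4\le s^2.$$

In particular $s\ge\Delta\sqrt t$. Substituting this in the first term gives $t\Delta(\Delta+\gamma_f/4)\le s^2$, which is (8).

*Proof of (6).* Take $O=\{j:\xi(x_j)>\Delta\Lambda\}$, so that the sum in (6) equals $H+q\Lambda$. Take $b^2=s^2t+\Delta^2t^2/4$ and put $E=t-2q-4H$. If $E\le0$, then (6) follows from $\Lambda\ge1$. Assume therefore that $E>0$.

Square (9), using $(X+Y)^2\le2X^2+2Y^2$, and combine it with (10). Since $C(C+3)\ge(t+1)(t-2q)$ and $2C-4H=t+E$, we obtain

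$$\Delta b(t+E)+\mu\Delta(t+1)E\le4s^2t+\tfrac12\Delta^2t^2+2q^2G^2.$$

As $b\ge\Delta t/2$, it follows that

$$\bigl(\tfrac12\Delta^2+\mu\Delta\bigr)tE\le4s^2t+2q^2G^2.$$

The factor in parentheses equals $\Delta\gamma/2$, which is at least $\Gamma^2/4$. Therefore

$$t^2\le(16K+2q+4H)\,t+8q^2\Lambda^2,$$

and so $t\le16K+2q+4H+\sqrt8\,q\Lambda\le16K+5(H+q\Lambda)$.

*Proof of (7).* Take $b=d_t$ and put $K_1=s^2/(4\mu\Delta)$. Let $i_j$ be the number of regular examples among $x_1,\dots,x_j$, and define

$$Y_j=\left(\frac{\rho_j^2}{\mu\Delta}+(i_j-2K_1)^2\right)^{1/2}.$$

Suppose that $x_j$ is regular. By (5) and $\ell_j\ge\mu i_j$, the first term changes by at most $4K_1-2i_j$. The second changes by $2i_j-1-4K_1$. Hence $Y_j\le Y_{j-1}$. If $x_j$ is an outlier, (4) gives $Y_j\le Y_{j-1}+G/\sqrt{\mu\Delta}$. Since $Y_t\ge t-k-2K_1$ and $Y_0\le 2K_1+d_t/\sqrt{\mu\Delta}$, we conclude that

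$$t-k\le4K_1+\frac{d_t+kG}{\sqrt{\mu\Delta}}.$$

Let $\delta=(\Delta/\mu)^{1/6}$. Lemma 3.1 with $\tau=\delta^2K_1$ gives $d_t/\sqrt{\mu\Delta}\le2\delta K_1+2\delta t$. Thus

$$(1-2\delta)\,t\le(4+2\delta)K_1+k\bigl(1+G/\sqrt{\mu\Delta}\bigr).$$

For small $\alpha$ we have $\delta=O(\alpha^{1/6})$, $4\mu\Delta=(1-O(\alpha))\Gamma^2$ and $1\le\sqrt{2\alpha}\,\Lambda$. This proves (7) when $\alpha$ is below an absolute constant. For the remaining values of $\alpha$, (7) follows from (6). □

Observe that (8) is strictly smaller than (1) for every $0<\gamma_f<\gamma$, by a factor asymptotic to $1/(4\alpha)$. Bound (6) is never larger than (2) by more than a constant factor. It saves a factor of order $1/\alpha$ in the first term, and of order $1/\sqrt\alpha$ on each outlier whose hinge loss is of order $R$.

On a non-separable training set, cycling through the data does not terminate. Nevertheless, a good hyperplane is reached after a number of updates that depends neither on the size of the set nor on the number of outliers. The use of randomly chosen margin errors for such a purpose appears in [2].

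**Corollary 3.4.** *Let a finite training set contain $k$ outliers, and let its examples be presented independently and uniformly at random. After at most $32K$ updates in expectation, HFMP reaches a vector with at most $10k\Lambda$ margin errors on the set.*

**Proof.** Let $T$ be the number of updates until this first happens. Before then, each update is made on a uniformly distributed margin error, which is an outlier with probability at most $1/(10\Lambda)$. For $T_n=\min\{T,n\}$, bound (6) gives $\mathbb E T_n\le16K+\frac12\mathbb E T_n$. Now let $n\to\infty$. □

## 4. Geodesic fixed margin perceptron (GFMP)

When $\gamma$ and $R$ are known, the cost per outlier can be reduced to nearly $1+\sqrt K$. We view $(h,w)$, with $h=h(w)=\sqrt{1+\|w\|^2}$, as a point in the hyperboloid model of hyperbolic space. Progress is measured by

$$P(w)=h(w)-\langle w,u\rangle>0,$$

whose logarithm is the standard Busemann function [1]. The hyperbolic perceptron of Weber et al. [14] classifies data that lie in hyperbolic space. Here the data and the margin remain Euclidean.

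**Algorithm 2.** Primal GFMP.

```
1: Input: γ_f, γ, R, ε ∈ (0, 1/2], w_init
2: w ← w_init,  θ ← 2ε/√K
3: for each presented example x do
4:    if x is a margin error and ‖x‖ ≥ γ then
5:       D ← γ h(w) − ⟨w,x⟩,   ν ← (‖x‖² − γ² + D²)^(1/2)
6:       w ← w cosh θ + ((x − D w)/ν) sinh θ
7:    end if
8: end for
```

A margin error with $\|x\|<\gamma$ is necessarily an outlier. It leaves $w$ unchanged, but it is still counted.

**Theorem 4.1.** *Let $h(w_{\rm init})\le\gamma/\Gamma$ and $L=\ln\bigl(11\gamma P(w_{\rm init})/\Gamma\bigr)$. On a sequence with at most $k$ outliers, the number of margin errors of GFMP satisfies*

$$t\le k+\frac{1}{1-\varepsilon}\left(k\sqrt K+\frac{KL}{2\varepsilon}\right).$$

*In particular, this holds for $w_{\rm init}=0$ with $L=\ln(11\gamma/\Gamma)$.*

**Proof.** Consider an execution of line 6. By the Cauchy–Schwarz inequality, $\Gamma+\gamma_f\|w\|\le\gamma h$. Since $x$ is a margin error, it follows that

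$$D\ge\Gamma,\qquad \frac D\nu\ge\frac{\Gamma}{\sqrt{R^2-\gamma^2+\Gamma^2}}=\frac1{\sqrt K}. \tag{11}$$

Put $v=(x-Dw)/\nu$ and $v_0=(\gamma-Dh)/\nu$. Expanding and using $h^2-\|w\|^2=1$, we find $\langle v,w\rangle=v_0h$ and $\|v\|^2-v_0^2=1$. Hence, for every real $\sigma$, the quantities

$$w_\sigma=w\cosh\sigma+v\sinh\sigma,\qquad h_\sigma=h\cosh\sigma+v_0\sinh\sigma$$

satisfy $h_\sigma^2-\|w_\sigma\|^2=1$. By continuity $h_\sigma>0$, so $h_\sigma=h(w_\sigma)$. Writing $P=P(w)$, we have

$$P(w_\sigma)=P\cosh\sigma+Q\sinh\sigma,\qquad Q=\frac{\gamma-\langle u,x\rangle-DP}{\nu}.$$

Both $h_\sigma$ and $P(w_\sigma)$ are positive for all real $\sigma$, which forces $|v_0|\le h$ and $|Q|\le P$. The new vector is $w_\theta$. Thus any update multiplies each of $h$ and $P$ by at most $e^\theta$.

For $0\le a\le1$, the function $f(\sigma)=\ln(\cosh\sigma-a\sinh\sigma)$ has $f(0)=0$, $f'(0)=-a$ and $f''=1-f'^2\le1$. Therefore

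$$\cosh\theta-a\sinh\theta\le\exp(-a\theta+\theta^2/2). \tag{12}$$

If $x$ is regular, (11) gives $Q\le-P/\sqrt K$. By (12), $\ln P$ then decreases by at least $(1-\varepsilon)\theta/\sqrt K$.

It remains to bound $P$ from below. If $h\ge2\gamma/\Gamma$, then $\gamma\le Dh/2$, and so $v_0\le-h/(2\sqrt K)$. Since $\theta\le1/\sqrt K$, (12) shows that $h$ does not increase in this case, whatever the example. As $\theta\le1$, we conclude that $h\le2e\gamma/\Gamma$ throughout the run. Consequently,

$$P\ge h-\|w\|\ge\frac1{2h}\ge\frac{\Gamma}{11\gamma}.$$

Summing the changes of $\ln P$ gives $(t-k)(1-\varepsilon)\theta/\sqrt K\le k\theta+L$, which is the stated bound. □

## 5. Algorithms in dual variables

Both rules have the form $w\leftarrow\lambda w+\eta x$ with $\lambda,\eta\ge0$. For HFMP, $\eta=1$. For GFMP, $\eta=\sinh\theta/\nu$ and $\lambda=\cosh\theta-D\eta$, which is positive because $D\le\nu$.

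If $w$ is stored as a combination of examples, an update scales all multipliers by $\lambda$ and adds $\eta$ to one of them. As in [10], the norm is maintained through

$$\|\lambda w+\eta x\|^2=\lambda^2\|w\|^2+2\lambda\eta\langle w,x\rangle+\eta^2\|x\|^2.$$

Only inner products are needed. Both algorithms therefore work with kernels, at the same order of cost per example as FMP.

## 6. Lower bounds and results

In this section we assume $\gamma<R$. The adversary has two phases. The first uses the familiar device of presenting a new orthogonal direction in each round. The second uses a regular simplex, an obstruction of the Helly type known in proper on-line learning (cf. [5]).

**Lemma 6.1.** *Let $0<g<\gamma_f$ and $p_0>0$, and define $p_i>0$ by*

$$p_i^2=p_{i-1}^2+(\gamma-gp_{i-1})^2/s^2.$$

*If $p_N\le1$, then*

$$M(k)\ge N+n(k+1)-1,\qquad\text{where}\quad n=1+\left\lfloor\frac{s\sqrt{1-p_N^2}}{\gamma-gp_N}\right\rfloor.$$

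**Proof.** Take orthonormal vectors $e_0,\dots,e_N$ and put $c_0=p_0e_0$. In round $i\le N$, let $w$ be the algorithm's vector. Change the sign of $e_i$ if necessary, so that $\langle w,e_i\rangle\le0$. Present $x_i$ and define $c_i$, where

$$x_i=g\,\frac{c_{i-1}}{p_{i-1}}+se_i,\qquad c_i=c_{i-1}+\frac{\gamma-gp_{i-1}}{s}\,e_i.$$

Then $\|c_i\|=p_i$ and $\|x_i\|\le R$. Since $\langle w,x_i\rangle\le g\|w\|$, each round is a margin error. Also $\langle c_N,x_i\rangle=\langle c_i,x_i\rangle=\gamma$.

If $n=1$, present the zero vector $k$ times and take $u=c_N/p_N$.

If $n\ge2$, take unit vectors $v_1,\dots,v_n$ orthogonal to $e_0,\dots,e_N$, with sum zero and pairwise inner products $-1/(n-1)$. In each of the next $n(k+1)-1$ rounds, choose $j$ with $\langle w,v_j\rangle\ge0$ and present

$$a_j=g\,c_N/p_N-sv_j.$$

This has norm at most $R$ and is again a margin error. Some index $j$ is chosen at most $k$ times. For this index, let $u=c_N+\sqrt{1-p_N^2}\,v_j$. Then $\|u\|=1$, every $x_i$ has $\langle u,x_i\rangle=\gamma$, and for $l\ne j$,

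$$\langle u,a_l\rangle=gp_N+\frac{s\sqrt{1-p_N^2}}{n-1}\ge\gamma.$$

So the sequence has at most $k$ outliers. □

**Theorem 6.2.** *For every $k\ge0$,*

$$M(k)\ge\max\left\{\lceil K\rceil-1,\ \lceil\sqrt K\,\rceil(k+1)-1\right\}. \tag{13}$$

*Moreover, as $\alpha\to0$ and $K\to\infty$, uniformly in $k$,*

$$M(k)\ge(1-o(1))\,B,\qquad\text{where}\quad B=2K+\sqrt{4K^2+k^2K}. \tag{14}$$

**Proof.** Let $N=\lceil K\rceil-1$, so that $1\le N<K$. For $g<\gamma_f$, present $ge_0+se_i$ for $i=1,\dots,N$, with signs chosen as in Lemma 6.1. All of these are margin errors. The unit vector in the direction of $ge_0+(s/N)\sum_{i=1}^N e_i$ has margin $\sqrt{g^2+s^2/N}$ on them. Since $s^2/N>\Gamma^2$, this exceeds $\gamma$ when $g$ is close to $\gamma_f$. This gives the first term of (13).

For the second term, apply Lemma 6.1 with $N=0$ and $p_0=g/\gamma$. The quantity inside the floor is $s/\sqrt{\gamma^2-g^2}$, which increases to $\sqrt K$ as $g$ increases to $\gamma_f$. So $n=\lceil\sqrt K\rceil$ for $g$ close to $\gamma_f$.

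To prove (14), fix $A\ge2$ and let $z\in[0,1]$. In Lemma 6.1, take $g=(1-\alpha-\alpha^2)\gamma$ and write $p_i^2=1-2\alpha r_i$, with $r_0=A$. Uniformly for $r_i\in[0,A]$,

$$\gamma-gp_i=(1+o(1))\,\alpha\gamma(1+r_i),\qquad s^2=(1+o(1))\,2\alpha\gamma^2K.$$

Hence $r_i-r_{i+1}=(1+o(1))(1+r_i)^2/(4K)=o(1)$, and

$$\frac1{1+r_{i+1}}-\frac1{1+r_i}=\frac{1+o(1)}{4K}.$$

Let $N$ be the first index with $r_{N+1}<z^2$. Then $z^2\le r_N\le z^2+o(1)$, so $p_N\le1$ and

$$N=4K\left(\frac1{1+z^2}-\frac1{1+A}+o(1)\right),\qquad n\ge\sqrt K\left(\frac{2z}{1+z^2}-o(1)\right),$$

uniformly in $z$. Lemma 6.1 now gives

$$M(k)\ge\frac{4K+2zk\sqrt K}{1+z^2}-\frac{4K}{1+A}-o(K+k\sqrt K).$$

Choose $z=k\sqrt K/B\in[0,1]$. Since $B^2=4KB+k^2K$, the first fraction equals $B$. As $B\ge\max\{4K,k\sqrt K\}$ and $A$ is arbitrary, (14) follows. □

Combining the upper and lower bounds, we arrive at the following description of $M(k)$.

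**Corollary 6.3.**

*(a) If $\gamma_f\le R/2$, then for all $k$,*

$$\tfrac13\bigl(K+k\sqrt K\bigr)\le M(k)\le16K+9k\sqrt K,$$

*and HFMP satisfies the upper bound.*

*(b) For all fixed $0<\gamma_f<\gamma<R$,*

$$\lceil\sqrt K\,\rceil\le\liminf_{k\to\infty}\frac{M(k)}k\le\limsup_{k\to\infty}\frac{M(k)}k\le1+\sqrt K.$$

*(c) Let $\alpha\to0$ and $\gamma/R\to0$. Uniformly in $k$, HFMP makes at most $(2+o(1))M(k)$ updates. Furthermore,*

$$M(k)\sim4K\quad\text{if }k/\sqrt K\to0,\qquad M(k)\sim k\sqrt K\quad\text{if }k/\sqrt K\to\infty.$$

**Proof.** By (13), $M(k)\ge\max\{K/2,k\sqrt K\}$. Together with (6) and $\Lambda\le\sqrt{3K}$, this gives (a). Part (b) follows from (13) and Theorem 4.1, because $\varepsilon$ can be arbitrarily small.

In (c) we have $K\to\infty$ and $\Lambda\sim\sqrt K$. The first claim follows from (7), (14) and $4K+2k\sqrt K\le2B$. The same two bounds give $M(k)\sim4K$ when $k/\sqrt K\to0$.

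Suppose now that $k/\sqrt K\to\infty$. The lower bound is (13). For the upper bound, first run HFMP for $t_1=\lceil K\rceil$ updates, obtaining $w$. Apply (9) with $b=s\sqrt{t_1}$ and with $O$ the set of outliers. For some $\ell\ge\mu t_1$, this gives

$$\|w-\ell u\|\le s\sqrt{2t_1}+kG.$$

Let $\hat w$ be the unit direction of $w$, chosen arbitrarily if $w=0$. Since $G\sim s=\Gamma\sqrt K$ and $\mu\sim\gamma/2$,

$$\|\hat w-u\|\le2\|w/\ell-u\|=O\!\left(\frac\Gamma\gamma\cdot\frac{k}{\sqrt K}\right).$$

Continue with GFMP from $w_{\rm init}=(\gamma_f/\Gamma)\hat w$, for which $h=\gamma/\Gamma$. Then

$$P(w_{\rm init})\le\frac1h+\frac h2\|\hat w-u\|^2=O\!\left(\frac\Gamma\gamma\cdot\frac{k^2}K\right).$$

Thus $L=O(\ln(k/\sqrt K))$ and $KL=o(k\sqrt K)$. By Theorem 4.1, the total number of margin errors is at most $(1+o(1))k\sqrt K/(1-\varepsilon)$ for each fixed $\varepsilon$. □

Table 1 summarizes the comparison with earlier work.

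**Table 1.** Orders of the bounds for $\gamma_f=(1-\alpha)\gamma\le R/2$ and small $\alpha$.

| Bound | Separable term | Cost per outlier |
|---|---|---|
| FMP [10] | $\alpha^{-2}R^2/\gamma^2$ | not covered |
| Constant shrinking [13] | $\alpha^{-1}\ln(1/\alpha)\,R^2/\gamma^2$ | not covered |
| Gilbert's algorithm [3] | $\alpha^{-1}R^2/\gamma^2$ | not covered |
| Hinge loss bounds [7,8] | $\alpha^{-2}R^2/\gamma^2$ | $\alpha^{-1}R/\gamma$ |
| HFMP (Theorem 3.3) | $\alpha^{-1}R^2/\gamma^2$ | $\alpha^{-1/2}R/\gamma$ |
| Lower bound (Theorem 6.2) | $\alpha^{-1}R^2/\gamma^2$ | $\alpha^{-1/2}R/\gamma$ |

Finally, we check that changing the update rule was necessary: for FMP itself, the order of (1) cannot be improved.

**Proposition 6.4.** *If $\gamma\le R/8$, there is a sequence in $\mathbb R^3$ without outliers on which FMP makes at least $R^2/(20\Delta^2)$ updates.*

**Proof.** Let $r^2=R^2-\gamma^2\ge63\gamma^2$. We present examples $x=\gamma u+re$ with $e\perp u$ a unit vector, and maintain $w=au+rv$ with $v\perp u$ a unit vector. After the first update, $a=\gamma$.

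FMP sets $w\leftarrow\lambda w+x$, where $\lambda=1-\gamma_f/\|w\|\in[\frac12,1]$. Choosing $\langle e,v\rangle=-\lambda/2$ gives $\|\lambda v+e\|=1$, so the form of $w$ is preserved. Also $\langle w,x\rangle\le\gamma a-r^2/4$. Hence $x$ is a margin error as long as $a<2a_*$, where $a_*=r^2/(8\Delta)\ge7\gamma$.

Each update increases $a$ by $\Delta+\gamma_f(1-a/\|w\|)$, which lies in $[\Delta,\gamma]$. So $a$ enters the interval $[a_*,\frac87a_*]$. From then on, the increase is at most $\Delta+\gamma_fr^2/(2a_*^2)\le2\Delta$. At least $3a_*/(7\Delta)\ge R^2/(20\Delta^2)$ further updates follow. □

## 7. Discussion

Halving the shrinkage of FMP yields a convergence theorem that holds for arbitrary sequences and is strictly stronger than (1) on separable ones. For $\gamma_f\le R/2$, its order $K+k\sqrt K$ is optimal for every number of outliers, although the algorithm receives only the fixed margin.

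The lower bounds concern deterministic algorithms and dimension-free guarantees. Randomization hidden from the adversary, or a small dimension, may allow fewer errors. Two questions remain open within our model. The first is the leading constant when $k$ is of order $\sqrt K$, which lies between the values given by (14) and (7). The second is whether $O(K+k\sqrt K)$ holds with an absolute constant as $\gamma_f/R$ approaches one.
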